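# An Exact Uniqueness Threshold for Energy-Delay Efficient Power Control in Wireless Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—This work determines which packet success functions guarantee a unique Nash equilibrium in the energy-delay power control game of Zappone, Sanguinetti, and Debbah. A curvature index $r$ is attached to every twice continuously differentiable success function with positive derivative, concave or not. Let $\eta<1$ bound the share of multiuser interference in the interference-plus-noise power of each receiver, and let a user transmit at full power when it cannot meet its quality-of-service target. If $r\le 1/(1+\eta)$, the best response dynamics converge to a unique point, geometrically when the inequality is strict. This point is the only equilibrium if it meets the targets, and otherwise no equilibrium exists. If $r>1/(1+\eta)$, some networks with the same success function and interference bound have exponentially many equilibria, and others have non-convergent dynamics. Over this class of networks, finding an approximate equilibrium is PPAD-hard and deciding whether an equilibrium exists is NP-hard. Thus, uniqueness is guaranteed at all interference levels exactly when $r\le1/2$, whereas the earlier guarantee covered concave functions with $r=0$. The convergence result extends to a class of nonlinear combinations of energy and delay, but not to all convex increasing ones.

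## I. INTRODUCTION

A wireless terminal must save energy and deliver its packets quickly. In a dense network it must also choose its transmit power from local measurements, which leads naturally to a non-cooperative game. The resulting algorithm is predictable only if the game has a single equilibrium and the power updates reach it.

Guarantees of this kind rest on assumptions about the *efficiency function* $S$, which maps the signal to interference plus noise ratio (SINR) $\gamma$ to the packet success probability. This function is dictated by the modulation, the code, and the channel. It is therefore important to know which assumptions on $S$ are really needed.

### A. Literature review

Energy-efficient power control games go back to [2]. Delay was added as a constraint in [3], and was balanced against transmit power in [4]. Uniqueness of the Nash equilibrium (NE) was proved in [5] for a finite-buffer energy metric with sigmoidal efficiency functions. Rate constraints were treated in [6], [7] for the Shannon rate.

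The closest work is that of Zappone, Sanguinetti, and Debbah [1], where each user minimizes a weighted sum of delay and energy per bit, under self-interference and a quality-of-service (QoS) constraint. Its main result [1, Proposition 2] assumes that all best response problems are feasible and that each efficiency function is concave and satisfies

$$SS'-\gamma (S')^2+\gamma SS''\le 0 .\tag{1}$$

It concludes that the NE is unique and is reached by the best response dynamics (BRD). Sigmoidal functions are excluded [1, Remark 2], nonlinear costs are left open, and no convergence rate is given. The sufficient and the necessary off-line feasibility conditions of [1] also do not coincide.

The proofs in [1], [5] show that the best response is a standard function in the sense of Yates [8], which requires monotonicity. Non-monotone updates can be handled by the two-sided scalability of Sung and Leung [9], and by contraction arguments in logarithmic coordinates [10], [11]. Geometric convergence for positive concave mappings was established in [12]. These results take the properties of the update rule as given. To the best of our knowledge, no necessary and sufficient condition on the efficiency function was known for the game of [1].

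Our convergence proof uses the logarithmic metric of [9]–[11] and the asynchronous argument of [13]. Our converse draws on network public goods games, whose truncated linear best responses produce multiple equilibria [14] and PPAD-hardness [15]. The reduction starts from the Pure-Circuit problem [16], which was applied to public goods games in [17].

### B. Contributions and outline

Let $r$ be the curvature index of $S$ and let $\eta$ bound the interference share. Both are defined in Section II, for positive noise powers and $C^2$ efficiency functions with $S'>0$.

• If $r(1+\eta)\le1$, the game has at most one NE and the BRD converges, also asynchronously. No concavity is assumed. The best response problems may be infeasible along the way, in which case the user transmits at full power, and the limit decides whether an NE exists. If the inequality is strict, we obtain a geometric rate that depends only on $r$ and $\eta$.

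• The threshold is exact for every efficiency function. If $r(1+\eta)>1$, suitable link parameters and cross gains destroy uniqueness and convergence, and make the equilibrium problem computationally hard. For concave $S$, the exact condition for uniqueness at all interference levels and all QoS targets is

$$SS'-\gamma (S')^2+2\gamma SS''\le 0 ,\tag{2}$$

that is, $\sqrt S$ is a concave function of $\sqrt\gamma$.

• The convergence result holds for a class of nonlinear costs that includes the weighted $\ell_a$ norms of delay and energy, $1\le a<\infty$. Some restriction on the cost is necessary: for every $S$, uniqueness fails in some network for some convex increasing cost.

Section II gives the model. Section III proves the convergence result and Section IV its converse. Section V evaluates the index in examples, and Section VI concludes. The longer proofs are in the Appendices.

## II. SYSTEM MODEL

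We use the model of [1]. There are $K$ users, and user $k$ transmits with power $p_k\in[0,P_k]$, where $P_k>0$. Its SINR is

$$\gamma_k=\frac{\alpha_kp_k}{\omega_k+\phi_kp_k},\qquad \omega_k(\mathbf p)=\sigma_k^2+\sum_{j\ne k}\beta_{k,j}p_j ,\tag{3}$$

with $\alpha_k,\sigma_k^2>0$ and $\phi_k,\beta_{k,j}\ge0$. The *interference share* of user $k$ is

$$\frac{I_k}{\sigma_k^2+I_k},\qquad I_k=\sum_{j\ne k}\beta_{k,j}P_j .\tag{4}$$

It is smaller than one in every network. We denote by $\eta_k\in(0,1)$ any upper bound on it. The subscript $k$ is dropped when a single user is discussed.

### A. Metrics

An *efficiency function* is a continuous function $S$ on $[0,\infty)$ with $S(0)=0$ that is $C^2$ and has $S'>0$ on $(0,\infty)$. Given a rate $R>0$, an arrival probability $\lambda\ge0$, and a circuit power $P_C\ge0$, the delay and the energy per bit are

$$D=\frac{1}{R(S(\gamma)-\lambda)},\qquad F=\frac{p+P_C}{RS(\gamma)},\tag{5}$$

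defined when $S(\gamma)>\lambda$. The cost of the user is $c=g(D,F)$, where $g$ is $C^1$ on $(0,\infty)^2$ with positive partial derivatives $g_D,g_F$. Let $m=g_D/g_F$. We call $g$ *regular* if

$$m(\hat D,\hat F)\le m(D,F)\quad\text{whenever}\quad \hat D\le D\ \text{ and }\ \hat D/\hat F\le D/F .\tag{6}$$

*Remark 1:* The *linear cost* $\rho D+F$ of [1], with $\rho>0$, is regular. So is $\rho D^a+F^b$ for $a\ge b\ge1$, since then $m=(\rho a/b)D^{a-b}(D/F)^{b-1}$. The weighted norm $(\rho D^a+F^a)^{1/a}$ has the same $m$ as $\rho D^a+F^a$, and is regular too.

### B. Curvature index

Define

$$e(\gamma)=\frac{\gamma S'(\gamma)}{S(\gamma)},\qquad d(\gamma)=\frac{\gamma e'(\gamma)}{e(\gamma)}=1-e(\gamma)+\frac{\gamma S''(\gamma)}{S'(\gamma)} .\tag{7}$$

*Definition 1:* For $0\le\theta<\sup S$, the index $r(S,\theta)$ is the least $r\ge0$ such that

$$d(\gamma)\le\max\{r(1-e(\gamma)),\ e(\gamma)-1\}\quad\text{whenever } S(\gamma)>\theta .\tag{8}$$

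If there is no such $r$, then $r(S,\theta)=\infty$.

*Remark 2:* The index is non-increasing in $\theta$. Condition (1) says that $d\le0$, and so implies $r(S,0)=0$. If $S$ is concave, then $e\le1$ and $r(S,0)\le1$. In that case, (7) shows that $r(S,\theta)\le1/2$ if and only if (2) holds wherever $S>\theta$.

## III. DISTRIBUTED POWER CONTROL

### A. Game formulation

User $k$ has a QoS target $\theta_k>\lambda_k$. In the game $\mathcal G$, it solves

$$\min_{p_k}\ c_k(p_k,\mathbf p_{-k})\quad\text{subject to}\quad 0\le p_k\le P_k,\quad S_k(\gamma_k)\ge\theta_k .\tag{9}$$

A power vector is an NE if each $p_k$ solves (9). It is an $\varepsilon$-NE if each $p_k$ is feasible for (9) and has a cost within $\varepsilon$ of the minimum.

### B. Feasibility

Put $x=p/\omega$ and

$$f(x)=S\!\left(\frac{\alpha x}{1+\phi x}\right),\tag{10}$$

so that $S(\gamma)=f(x)$. We assume $\theta<\sup f$, since otherwise the user can never meet its target and no NE exists. Let $x_\theta>0$ solve $f(x_\theta)=\theta$. The feasible set of (9) is then the interval $[x_\theta\omega,P]$. We call a network *uniformly feasible* if

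$$x_{\theta,k}(\sigma_k^2+I_k)\le P_k\quad\text{for all }k ,\tag{11}$$

which is the condition of [1, Lemma 1]. We do not assume (11) in this section.

Let $B(\omega)$ be a solution of (9) if $x_\theta\omega\le P$, and let $B(\omega)=P$ otherwise. This convention agrees with the update formula of [1, Algorithm 1]. Set $T_k(\mathbf p)=B_k(\omega_k(\mathbf p))$. The NE are the fixed points of the best response map $T$ that meet all QoS targets.

At each step of the BRD, some users $k$ replace their power by $T_k$, evaluated at possibly outdated powers of the others. A schedule is *admissible* if every user updates infinitely often and the dates of the powers used tend to infinity.

Let $t_0=0$. Let $t_{n+1}$ be the first instant after $t_n$ from which on every current power has been computed from powers dated $t_n$ or later. We say that $n$ *epochs* have elapsed at time $t_n$. For synchronous or round-robin updates, an epoch is one round.

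### C. Analysis of $\mathcal G$ and convergence of BRD

Let $\tilde e(x)=xf'(x)/f(x)$, and let $E=\tilde e/(1-\tilde e)$ wherever $\tilde e<1$. Differentiating the cost at fixed $\omega$ gives

$$p\frac{\partial c}{\partial p}=\frac{g_F}{Rf(x)}H(x,p),\qquad H(x,p)=(1-\tilde e(x))\,p-\tilde e(x)M(x,p),\tag{12}$$

where

$$M(x,p)=P_C+m(D,F)\left(\frac{f(x)}{f(x)-\lambda}\right)^2>0 .\tag{13}$$

Here $D$ and $F$ are regarded as functions of $(x,p)$. The first lemma shows that the index controls the growth of $E$, whatever the self-interference.

*Lemma 1:* Let $r=r(S,\theta)<\infty$ and $x_\theta\le x_1\le x_2$. If $\tilde e(x_1)<1$, then $\tilde e(x_2)<1$ and

$$E(x_2)\le (x_2/x_1)^rE(x_1).\tag{14}$$

*Proof:* See Appendix A. ∎

The best response may decrease when the interference grows. The next lemma limits how fast it can do so.

*Lemma 2:* Let $g$ be regular and $r=r(S,\theta)<1$. Then (9) has a unique solution whenever it is feasible, and for $0<\omega<\hat\omega$,

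$$\left(\frac{\hat\omega}{\omega}\right)^{-r/(1-r)}\le\frac{B(\hat\omega)}{B(\omega)}\le\frac{\hat\omega}{\omega}.\tag{15}$$

*Proof:* See Appendix B. ∎

We can now state the first main result.

*Proposition 1:* Suppose that every $g_k$ is regular and that the indices $r_k=r(S_k,\theta_k)$ satisfy

$$r_k(1+\eta_k)\le1\quad\text{for all }k .\tag{16}$$

Put $L_k=\max\{1,r_k/(1-r_k)\}$, $q=\max_kL_k\eta_k$, and $\Delta=\max_kL_k\log\frac1{1-\eta_k}$. Then:

1) $T$ has a unique fixed point $\mathbf p^\star$. The BRD converges to it from every initial power vector, under every admissible schedule.

2) If $\mathbf p^\star$ meets all QoS targets, it is the unique NE. Otherwise $\mathcal G$ has no NE. The first case always occurs under (11).

3) If all inequalities in (16) are strict, then $q<1$, and after $n\ge1$ epochs

$$\max_k\left|\log(p_k/p_k^\star)\right|\le\Delta\,q^{\,n-1}.\tag{17}$$

*Proof:* Condition (16) gives $r_k<1$ and $q\le1$, with $q<1$ in the strict case. By Lemma 2, $T$ is a continuous map of $\prod_k[0,P_k]$ into itself, with positive values. Brouwer's theorem gives a fixed point $\mathbf p^\star>0$.

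Let $\operatorname{dist}(\mathbf p,\hat{\mathbf p})=\max_k|\log(p_k/\hat p_k)|$, taken as $\infty$ if a coordinate vanishes. If $\operatorname{dist}(\mathbf p,\hat{\mathbf p})\le a\le\infty$, then

$$\omega_k(\mathbf p)\ge\sigma_k^2+\exp(-a)\left(\omega_k(\hat{\mathbf p})-\sigma_k^2\right)\ge\left(1-\eta_k+\eta_k\exp(-a)\right)\omega_k(\hat{\mathbf p}).$$

The same holds with $\mathbf p$ and $\hat{\mathbf p}$ exchanged. Lemma 2 therefore yields

$$\operatorname{dist}(T(\mathbf p),T(\hat{\mathbf p}))\le\Psi(a):=\max_kL_k\log\frac{1}{1-\eta_k+\eta_k\exp(-a)} .\tag{18}$$

Strict convexity of the exponential gives $1-\eta_k+\eta_k\exp(-a)>\exp(-\eta_ka)$ for $0<a<\infty$. Hence $\Psi(a)<qa\le a$ for such $a$. Define $a_1=\Psi(\infty)=\Delta$ and $a_{n+1}=\Psi(a_n)$. This sequence decreases to a fixed point of the continuous function $\Psi$, hence to zero. It also satisfies $a_n\le\Delta q^{n-1}$.

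By (18) with $a=\infty$, all iterates from time $t_1$ on are within $a_1$ of $\mathbf p^\star$. Suppose that all iterates from time $t_n$ on are within $a_n$ of $\mathbf p^\star$. Then so is any vector assembled from their coordinates. By (18), all iterates from time $t_{n+1}$ on are within $a_{n+1}$. This proves convergence, and thus uniqueness of the fixed point, as well as (17).

Claim 2) follows because the NE are the fixed points that meet the targets, and under (11) every fixed point does. ∎

*Corollary 1:* If every $g_k$ is regular and every $r_k\le1/2$, then Proposition 1 applies to every network, with $q=\max_k\eta_k<1$.

*Proof:* In this case $L_k=1$, and (16) is strict because $\eta_k<1$. ∎

By Remark 2, Corollary 1 contains [1, Proposition 2].

*Remark 3:* If (1) holds and $P_C>0$, regularity can be weakened. It suffices that $w=mD/F$ satisfy (6) in place of $m$. Indeed,

$$\frac{H(x,p)}{p+P_C}=\frac{p}{p+P_C}-\tilde e(x)\left(1+\frac{wf(x)}{f(x)-\lambda}\right).$$

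Under (1), $\tilde e(x)=e(\gamma)/(1+\phi x)$ is non-increasing. The right-hand side is then non-decreasing in $x$ and strictly increasing in $p$. This gives implication (23) of Appendix B with $r=0$, which is the only place where regularity is used. In particular, Proposition 1 holds in this case for the energy-delay products $D^aF^b$ with $a,b>0$.

### D. Distributed implementation

No signaling is needed beyond that of [1]. A user with $p_k>0$ recovers $\omega_k=\alpha_kp_k/\gamma_k-\phi_kp_k$ from its measured SINR. It then finds $B_k(\omega_k)$ by bisection on the sign of (12).

When $q<1$, the left-hand side of (17) is at most $\varepsilon<\Delta$ after

$$1+\left\lceil\frac{\log(\Delta/\varepsilon)}{1-q}\right\rceil$$

epochs. For given bounds on the indices and the shares, this number does not depend on $K$. At the limit, each user checks its own target, and an NE exists exactly when all checks succeed.

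## IV. POWER CONTROL BEYOND THE THRESHOLD

### A. Problem formulation

Fix an efficiency function $S$, a level $0\le\theta_0<\sup S$, and $\eta\in(0,1)$. We study networks of identical links, whose common QoS target exceeds $\theta_0$ and whose interference shares are at most $\eta$. Only $K$, the noise powers, and the cross gains vary. They form the input of the computational problems below.

*Definition 2:* A link $(S,\alpha,\phi,\lambda,P_C,R,g)$ with $g\in C^2$ is *steep* if there is a point $(x_0,p_0)$, with $p_0>0$ and $f(x_0)>\max\{\theta_0,\lambda\}$, at which

$$H=0,\qquad \frac{\partial H}{\partial p}>0,\qquad s:=-\frac{x_0\,\partial H/\partial x}{p_0\,\partial H/\partial p}\in\left(\frac1{1+\eta},1\right).\tag{19}$$

Near such a point, the stationary power decreases in $\omega$ with logarithmic slope $-s/(1-s)<-1/\eta$. A steep link can therefore amplify small changes in the powers of its interferers.

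### B. Multiplicity of equilibria and hardness

*Lemma 3:* Let $P_C,R>0$.

1) If $r(S,\theta_0)(1+\eta)>1$, then for every $\rho>0$ there is a steep link with cost $\rho D+F$ and $\lambda>0$. If $S''<0$ on $(0,\infty)$, one can take $\phi=0$.

2) Whatever the index, for every sufficiently large $b$ there are $\rho>0$ and a steep link with cost $\rho D+F^b$ and $\lambda>0$.

*Proof:* See Appendix C. ∎

Networks of steep links reproduce truncated linear best responses to any accuracy. Write $[y]_+=\max\{y,0\}$.

*Lemma 4:* Given a steep link, there are $G\in(1,2)$ and a target $\theta>\max\{\theta_0,\lambda\}$ such that, for every $\xi\in(0,1)$, there are positive rationals $P,\delta,\varepsilon$ with the following property.

Let $\mathbf A$ be any square matrix with zero diagonal, entries in $\{0,G/2,1,G\}$, and row sums at most $G$. Then there is a uniformly feasible network of copies of the link, with target $\theta$, power limit $P$, and shares at most $\eta$, for which the variables

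$$z_k=\frac{P-p_k}{\delta},\qquad Z_k=\frac{P-T_k(\mathbf p)}{\delta}$$

satisfy the following.

1) If $\mathbf z\in[0,2]^K$, or if $\mathbf p\in[0,P]^K$ meets all QoS targets, then the best responses are unique and

$$Z_k=\Big[1-\sum_jA_{k,j}z_j+\zeta_k\Big]_+\quad\text{for some }|\zeta_k|\le\xi .\tag{20}$$

Each $Z_k$ is continuous on $[0,2]^K$.

2) At every $\varepsilon$-NE, $|z_k-Z_k|\le\xi$ for all $k$.

The gain $\beta_{k,j}$ is a rational number that depends only on $A_{k,j}$ and vanishes with it. The noise power $\sigma_k^2$ is a rational number that depends only on $\sum_jA_{k,j}$.

*Proof:* See Appendix D. ∎

These lemmas lead to the second main result.

*Proposition 2:* Let $r(S,\theta_0)(1+\eta)>1$, and fix any $\rho,P_C,R>0$. There are link parameters $\alpha>0$, $\phi\ge0$, $\lambda>0$, $\theta>\max\{\theta_0,\lambda\}$, and $P>0$ such that the following hold among networks of such links with cost $\rho D+F$, shares at most $\eta$, and at most three interferers per user.

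1) For every $n$, some uniformly feasible network with $2n$ users has at least $3^n$ NE.

2) In some uniformly feasible network with three users, the BRD started at full power fails to converge under every admissible schedule.

3) For some constant $\varepsilon>0$, finding an $\varepsilon$-NE is PPAD-hard, even on uniformly feasible networks that are guaranteed to have an NE.

4) When (11) is not imposed, deciding whether an NE exists is NP-hard.

The noise powers and cross gains can be restricted to a fixed finite set of rationals. If $S''<0$ on $(0,\infty)$, one can take $\phi=0$.

*Proof:* Lemma 3 provides a steep link. Appendix E derives 1)–4) for every steep link. ∎

*Corollary 2:* Consider all uniformly feasible networks with efficiency function $S$, linear costs, and QoS targets above $\theta_0$.

1) All such networks with shares at most $\eta$ have a unique NE if and only if $r(S,\theta_0)\le1/(1+\eta)$.

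2) All such networks have a unique NE if and only if $r(S,\theta_0)\le1/2$. For concave $S$, this means that (2) holds wherever $S>\theta_0$.

*Proof:* Claim 1) combines Propositions 1 and 2 with the monotonicity of the index in $\theta$. Claim 2) follows by letting $\eta\uparrow1$ and using Remark 2. ∎

The same construction shows that the extension to a generic cost, raised in [1, Section II-A], cannot hold without a restriction such as (6).

*Proposition 3:* Let $S,\theta_0,\eta$ be as in Section IV-A, with no condition on the index, and let $P_C,R>0$. For every sufficiently large $b$, there are $\rho>0$ and link parameters for which claims 1)–4) of Proposition 2 hold with the convex increasing cost $\rho D+F^b$.

*Proof:* Apply Appendix E to the steep link of Lemma 3, part 2). ∎

## V. NUMERICAL EXAMPLES

We evaluate the index in three cases that are not covered by [1]. All values come from closed-form expressions.

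*Sigmoidal functions.* For $S(\gamma)=(1-\exp(-\gamma))^Q$ with packet length $Q$, the function $e(\gamma)=Q\gamma/(\exp(\gamma)-1)$ is decreasing. Hence $r(S,0)=0$, and Corollary 1 covers the function excluded in [1, Remark 2].

*Blockage with fading.* Suppose that half of the packets suffer an attenuation $\kappa=10^{-2}$. Averaging $1-\exp(-\gamma)$ over this event and over Rayleigh fading of the SINR gives

$$S(\gamma)=\frac12\left(\frac{\gamma}{1+\gamma}+\frac{\kappa\gamma}{1+\kappa\gamma}\right)=\frac{t(1+t)}{t^2+2t+\kappa_1},$$

where $t=2\kappa\gamma/(1+\kappa)$ and $\kappa_1=4\kappa/(1+\kappa)^2\approx0.0392$. This function is strictly concave, and

$$\frac{d}{1-e}=\frac{t^2-\kappa_1}{t^2+2\kappa_1t+\kappa_1}-\frac{2t(1+t)}{t^2+2t+2-\kappa_1}.\tag{21}$$

At $t=0.4$, (21) exceeds $0.14$, so condition (1) fails.

The first fraction in (21) is at most $[(t^2-\kappa_1)/(t^2+\kappa_1)]_+$, and the second is at least $2t(1+t)/(t^2+2t+2)$. Both bounds are non-decreasing in $t$. Thus (21) is below $0.48$ for $t\le1/3$, below $0.81-0.32$ for $1/3\le t\le3/5$, and below $1-0.53$ for $t\ge3/5$. Hence $0.14<r(S,0)<1/2$, and Corollary 1 applies.

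*Blockage without fading.* With the same $\kappa$, let

$$S(\gamma)=1-\tfrac12\exp(-\gamma)-\tfrac12\exp(-\kappa\gamma).$$

This function is bounded and has $S''<0$. At $\gamma=10$ we have $S\approx0.5476$, $S'\approx4.547\cdot10^{-3}$, and $S''\approx-6.794\cdot10^{-5}$, so that $d/(1-e)\approx0.837$. Hence $r(S,0.54)>0.83$. Proposition 2 then applies, without self-interference, for every $\eta\ge0.21$. At $\eta=0.21$ the interference is more than $5$ dB below the noise.

A stricter QoS target removes the problem. Since $S''\le-\kappa S'$, condition (2) holds for $\gamma\ge50$. As $S(50)<0.7$, Corollary 1 applies whenever all targets are at least $0.7$.

## VI. CONCLUSIONS

For linear costs, the inequality $r(1+\eta)\le1$ is the exact condition under which an efficiency function and an interference bound guarantee at most one equilibrium. When it holds, the BRD converges, also for regular nonlinear costs, and its limit decides whether an equilibrium exists. When it fails, uniqueness and convergence can both be lost, and the equilibrium problem is computationally hard. The converse is a worst-case statement over link parameters and cross gains, so a particular network beyond the threshold may still have a unique equilibrium.

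## APPENDIX A
## PROOF OF LEMMA 1

Let $\nu=1/(1+\phi x)\in(0,1]$. Then $\gamma=\alpha x\nu$ and

$$\frac{\mathrm d\log\gamma}{\mathrm d\log x}=\nu,\qquad \frac{\mathrm d\log\nu}{\mathrm d\log x}=\nu-1,\qquad \tilde e(x)=e(\gamma)\,\nu .$$

Wherever $\tilde e<1$, it follows that

$$\frac{xE'(x)}{E(x)}=\frac{x\tilde e'(x)}{\tilde e(x)(1-\tilde e(x))}=\frac{\nu(1+d)-1}{1-e\nu}.\tag{22}$$

Let $x\ge x_\theta$, so that (8) holds, by continuity when $x=x_\theta$. If $e<1$, the last numerator is at most $\nu d\le r\nu(1-e)\le r(1-e\nu)$. If $e\ge1$, it is at most $e\nu-1<0$. In both cases (22) is at most $r$.

Thus $x^{-r}E(x)$ is non-increasing on every subinterval of $[x_\theta,\infty)$ on which $\tilde e<1$. If $\tilde e$ reached one at a first point to the right of $x_1$, then $E$ would diverge there, which contradicts this monotonicity. Hence $\tilde e<1$ on $[x_1,\infty)$, and (14) follows.

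## APPENDIX B
## PROOF OF LEMMA 2

The quantities $D$, $f/(f-\lambda)$, and

$$\frac DF=\frac{f(x)}{(f(x)-\lambda)(p+P_C)}$$

are non-increasing in both $x$ and $p$. By (6), so is $M$. We claim that, for $x_\theta\le x_1\le x_2$ and positive powers $\pi_1,\pi_2$,

$$H(x_1,\pi_1)\ge0\ \text{ and }\ \frac{\pi_2}{\pi_1}>\left(\frac{x_2}{x_1}\right)^r\quad\Longrightarrow\quad H(x_2,\pi_2)>0 .\tag{23}$$

Indeed, the first hypothesis forces $\tilde e(x_1)<1$ and $\pi_1\ge E(x_1)M(x_1,\pi_1)$. The second gives $\pi_2>\pi_1$. By Lemma 1, $\tilde e(x_2)<1$ and

$$E(x_2)M(x_2,\pi_2)\le(x_2/x_1)^rE(x_1)M(x_1,\pi_1)\le(x_2/x_1)^r\pi_1<\pi_2,$$

which proves (23).

At fixed $\omega$, the variable $x$ is proportional to $p$. Since $r<1$, (12) and (23) show that once $\partial c/\partial p$ is non-negative, it is positive at all larger powers. The minimizer on $[x_\theta\omega,P]$ is therefore unique.

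Let $p=B(\omega)$ and $x=p/\omega$. If $p<P$, or if $x>x_\theta$, then (9) is feasible. First-order optimality gives

$$p<P\ \Longrightarrow\ x\ge x_\theta\text{ and }H(x,p)\ge0,\qquad\quad x>x_\theta\ \Longrightarrow\ H(x,p)\le0 .\tag{24}$$

The same holds for $\hat p=B(\hat\omega)$ and $\hat x=\hat p/\hat\omega$.

Suppose that the upper bound in (15) fails. Then $\hat x>x$ and $p<\hat p\le P$, so $x\ge x_\theta$ and $H(x,p)\ge0$. Moreover, $\hat p/p>\hat x/x\ge(\hat x/x)^r$. By (23), $H(\hat x,\hat p)>0$. This contradicts (24), because $\hat x>x_\theta$.

Suppose that the lower bound fails. Then $\hat p<p\le P$, so $\hat x\ge x_\theta$ and $H(\hat x,\hat p)\ge0$. Also $x>\hat x$. The failed bound reads $(p/\hat p)^{1-r}>(\hat\omega/\omega)^r$, that is, $p/\hat p>(x/\hat x)^r$. By (23), $H(x,p)>0$, which again contradicts (24).

## APPENDIX C
## PROOF OF LEMMA 3

It suffices to construct a steep link with $\lambda=0$. Indeed, $H$ is $C^1$ in $(x,p,\lambda)$ and $\partial H/\partial p>0$ at the point in (19). By the implicit function theorem, (19) then holds at a nearby value of $p_0$ for all small $\lambda>0$.

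Take $\gamma_0$ with $S(\gamma_0)>\theta_0$, and write $e=e(\gamma_0)$ and $d=d(\gamma_0)$. For $\nu\in(0,1]$ with $e\nu<1$, set

$$x_0=1,\qquad\alpha=\gamma_0/\nu,\qquad\phi=1/\nu-1 .$$

The SINR at $x_0$ is $\gamma_0$, and $\tilde e(1)=e\nu<1$. Let $s_0(\nu)$ be the last expression in (22).

Consider the cost $\rho D+F^b$ with $b\ge1$. For $m_0>0$, put $p_0=E(1)(P_C+m_0)$. Let $F_0$ be the energy cost at $(1,p_0)$, and take $\rho=bm_0F_0^{b-1}$. Then

$$M=P_C+m_0(F/F_0)^{1-b},$$

and $H=(1-\tilde e)(p-EM)$ vanishes at $(1,p_0)$. Put $\chi=m_0/(P_C+m_0)$ and $u=p_0/(p_0+P_C)$. At this point, the logarithmic derivatives of $M$ in $x$ and in $p$ are $\chi(b-1)e\nu$ and $-\chi(b-1)u$. Hence $\partial H/\partial p>0$ and

$$s=\frac{s_0(\nu)+\chi(b-1)e\nu}{1+\chi(b-1)u}.\tag{25}$$

Let $\bar r=1/(1+\eta)$. It remains to place $s$ in $(\bar r,1)$.

*Part 1).* Take $b=1$ and $m_0=\rho$, so that $s=s_0(\nu)$. Since $r(S,\theta_0)>\bar r$, we can choose $\gamma_0$ with

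$$d>\max\{\bar r(1-e),e-1\}.$$

As $\nu\downarrow0$, $s_0(\nu)\to-1$. If $e<1$, then $s_0(1)=d/(1-e)>\bar r$. If $e\ge1$, then $s_0(\nu)\to+\infty$ as $\nu\uparrow1/e$, because $1+d-e>0$. By continuity, some $\nu$ gives $s_0(\nu)\in(\bar r,1)$.

If $S''<0$, then $e<1$ and $d<1-e$. In this case $\nu=1$ works, that is, $\phi=0$.

*Part 2).* Fix any $\gamma_0$ and $\nu$ as above, and choose $m_0$ so that $\chi<1-\bar r$. The numbers $\chi$ and $u$ do not depend on $b$. As $b\to\infty$, (25) tends to

$$\frac{e\nu}{u}=e\nu+(1-e\nu)(1-\chi)=1-\chi(1-e\nu)\in(\bar r,1).$$

Hence $s\in(\bar r,1)$ for all large $b$.

## APPENDIX D
## PROOF OF LEMMA 4

Let $L=s/(1-s)$, so that $L\eta>1$. Choose $1<G<\min\{2,L\eta\}$ and put $\eta'=G/L<\eta$. Measure transmit powers in units of $p_0$, and $\omega$ in units of $p_0/x_0$. The steep point is then $(p,\omega)=(1,1)$.

*1) Local best response.* Regard $H$ as a function of $(p,\omega)$. By (19), its partial derivatives at $(1,1)$ are $C(1-s)$ and $Cs$ for some $C>0$. The implicit function theorem gives $a\in(0,1)$ and a strictly decreasing $C^1$ function $\bar p$ on $[1-a,1+a]$, with

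$$\bar p(1)=1,\qquad\bar p'(1)=-L,$$

such that $\partial c/\partial p$ has the sign of $p-\bar p(\omega)$ on the square $[1-a,1+a]^2$. We take $a$ small enough that $S(\gamma)>\max\{\theta_0,\lambda\}$ on this square.

Fix $\tau>0$ with $2\tau/(1-\eta')\le a$, and let $\theta=f((1-\tau)x_0)$. The QoS constraint becomes $p\ge(1-\tau)\omega$.

*2) The network.* Let $\delta>0$ be small and rational in the original units. Start from the nominal values

$$P=1,\qquad\beta_{k,j}=\frac{A_{k,j}}L,\qquad\sigma_k^2=1+\frac\delta L-\sum_j\frac{A_{k,j}}L .$$

Replace each nonzero value by one within $\delta^2$ that is rational in the original units, keeping $P\le1$. Equal gains get equal replacements, and so do equal noise powers. Each row of $\mathbf A$ has at most two nonzero entries, so all estimates below are uniform in $\mathbf A$ and $K$.

For $\mathbf p\in[0,P]^K$, put $y_k=1-\sum_jA_{k,j}z_j\le1$. Then

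$$\omega_k=1+\frac\delta L-\sum_j\frac{A_{k,j}}L(1-p_j)+O(\delta^2)=1+\frac\delta Ly_k+O(\delta^2).\tag{26}$$

With $t=1-\min_jp_j$ and $\delta$ small, this gives

$$1-\eta't\le\omega_k\le1+2\delta/L .\tag{27}$$

For small $\delta$, the noise powers are positive and the shares are at most $\eta'+O(\delta^2)<\eta$. Also $(1-\tau)(1+2\delta/L)<P$, so the network is uniformly feasible.

*3) Localization.* Let $W=[1-\tau/(1-\eta'),\,1+2\delta/L]$. If $\mathbf z\in[0,2]^K$, then $t=O(\delta)$, and (27) gives $\omega_k\in W$ for all $k$.

If instead $\mathbf p$ meets all QoS targets, the constraint of a user of least power gives

$$1-t\ge(1-\tau)(1-\eta't)\ge1-\tau-\eta't .$$

Thus $t\le\tau/(1-\eta')$, and again $\omega_k\in W$ for all $k$.

For small $\delta$ and $\omega\in W$, both $\omega$ and the whole feasible interval $[(1-\tau)\omega,P]$ lie in $[1-a,1+a]$. Moreover,

$$\bar p(\omega)\ge\bar p(1+2\delta/L)>(1-\tau)(1+2\delta/L)\ge(1-\tau)\omega .$$

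Hence the unique global solution of (9) is $B(\omega)=\min\{P,\bar p(\omega)\}$, which is continuous on $W$.

*4) Claim 1).* We have $Z_k=[(P-\bar p(\omega_k))/\delta]_+$. If $-1\le y_k\le1$, then (26) gives $\bar p(\omega_k)=1-\delta y_k+o(\delta)$ uniformly, so (20) holds for small $\delta$. If $y_k<-1$, then $\omega_k<1$ and $\bar p(\omega_k)>1\ge P$. In this case $Z_k=0$, and (20) holds with $\zeta_k=0$.

*5) Claim 2).* Fix $\delta$. The gap $c(p,\omega)-c(B(\omega),\omega)$ is continuous and positive on the compact set

$$\{(p,\omega):\ \omega\in W,\ (1-\tau)\omega\le p\le P,\ |p-B(\omega)|\ge\xi\delta\}.$$

This set does not depend on $\mathbf A$. Choose a positive rational $\varepsilon$ below the minimum of the gap on it. An $\varepsilon$-NE meets all targets, so $\omega_k\in W$, and therefore $|p_k-B(\omega_k)|<\xi\delta$ for all $k$.

## APPENDIX E
## PROOF OF PROPOSITION 2

Fix a steep link, and let $G$ and $\theta$ be given by Lemma 4. Put $z_*=1/(1+G)$. Since $1<G<2$, we have $0<1-G/2<z_*<1/2$. Hence there is a rational $\mu>0$ with

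$$\max\Big\{\mu,\ 1-\tfrac G2(1-\mu)\Big\}\le z_*-\mu,\qquad z_*+\mu\le\min\Big\{\tfrac12,\ 1-G\mu\Big\}.\tag{28}$$

Choose an integer $\ell\ge1$ with $G^{2\ell}\mu\ge1$, and then $\xi>0$ with

$$\xi<\frac{G-1}{G+3},\qquad 2\xi\sum_{i=0}^{2\ell+1}G^i\le\mu .\tag{29}$$

Apply Lemma 4 with this $\xi$. We say that user $k$ *hears* user $j$ with weight $A_{k,j}$.

All users that hear a single user with weight $G$ have the same continuous response $Z$ on $[0,2]$. By (20) and (29),

$$\bar z:=Z(0)\in[1-\xi,1+\xi],\qquad Z(\bar z)=0 .\tag{30}$$

### A. Multiple equilibria

Let two users hear each other with weight $G$. By (30), $(0,\bar z)$ and $(\bar z,0)$ are NE. The intermediate value theorem gives $z^\circ\in(0,\bar z)$ with $Z(z^\circ)=z^\circ$, so $(z^\circ,z^\circ)$ is a third NE. A network of $n$ such pairs has at least $3^n$ NE.

### B. Non-convergence

Let three users form a directed cycle with weights $G$, and start from $\mathbf z=\mathbf 0$. By (30), all iterates lie in $\{0,\bar z\}^3$. A convergent trajectory would be eventually constant, and under an admissible schedule its limit would be a fixed point. This is impossible, because $Z$ exchanges $0$ and $\bar z$ and the cycle has odd length.

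### C. PPAD-hardness

An instance of Pure-Circuit consists of nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. A solution gives each node a value in $\{0,1,\bot\}$, subject to two rules.

• A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.

• A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete [16, Theorem 2.1].

For each node $w$, create a head user followed by a chain of users, each of which hears its predecessor with weight $G$. The head is followed by $2\ell$ users if $w$ is the output of a NOR gate, and by $2\ell+1$ users otherwise. The last user of the chain represents $w$, and its variable is denoted by $z_w$.

The head of a NOR output hears the representatives of the two inputs, with weight $G/2$ each. The heads of the two PURIFY outputs hear the representative of the input, with weights $G$ and $1$, respectively.

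The network has linear size, and Lemma 4 applies to it. By (20), the best response maps $[0,2]^K$ continuously into itself, so an NE exists.

Let $N(z)=[1-Gz]_+$. For $z\in[0,1]$, the value $N(N(z))$ is the projection of $z_*+G^2(z-z_*)$ onto $[0,1]$. By the choice of $\ell$, the iterates of $N$ satisfy, for $h\in[0,1]$,

$$\left(N^{2\ell}(h),N^{2\ell+1}(h)\right)=\begin{cases}(1,0)&\text{if }h\ge z_*+\mu,\\(0,1)&\text{if }h\le z_*-\mu .\end{cases}\tag{31}$$

Consider any $\varepsilon$-NE. By Lemma 4, every $z_k$ is within $2\xi$ of $[1-\sum_jA_{k,j}z_j]_+$. Let $h_w\in[0,1]$ be this last expression for the head of $w$. Since $N$ is $G$-Lipschitz, (29) shows that $z_w$ is within $\mu$ of $N^{2\ell}(h_w)$ for a NOR output, and within $\mu$ of $N^{2\ell+1}(h_w)$ for a PURIFY output.

Give $w$ the value $0$ if $z_w\le\mu$, the value $1$ if $z_w\ge1-\mu$, and $\bot$ otherwise. We check the gates using (28) and (31).

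For a NOR gate with output $w$, two inputs of value $0$ give $h_w\ge1-G\mu\ge z_*+\mu$, so the output is $1$. An input of value $1$ gives $h_w\le1-\frac G2(1-\mu)\le z_*-\mu$, so the output is $0$.

For a PURIFY gate with input $v$, the two head values are $[1-Gz_v]_+$ and $[1-z_v]_+$.

• If $z_v\le\mu$, both are at least $1-G\mu$, so both outputs are $0$.

• If $z_v\ge1-\mu$, both are at most $\mu$, so both outputs are $1$.

• If $z_v\ge1/2$, the first is at most $1-G/2\le z_*-\mu$, so the first output is $1$.

• If $z_v\le1/2$, the second is at least $1/2\ge z_*+\mu$, so the second output is $0$.

Thus every $\varepsilon$-NE yields a solution of the Pure-Circuit instance in polynomial time.

### D. NP-hardness

We reduce from 3-SAT. For each variable, create a pair of users as in part A, one for each of its two literals. Put

$$c_-=\frac{2(1+\xi)}{1+G},\qquad c_+=1-\xi .$$

By (29), $c_-<c_+$. Let $(z,\hat z)$ be an NE of a pair. If both coordinates are positive, adding the two equations (20) gives $z+\hat z\le c_-$. Otherwise the NE is $(0,\bar z)$ or $(\bar z,0)$, and $z+\hat z=\bar z\ge c_+$.

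For a set $J$ of at most three literal users, define a *monitor* as a further copy of the link that interferes with nobody. It receives interference from each user in $J$ with a fixed rational gain $0<\beta_0\le\eta/(3x_\theta)$. Its noise power is

$$\sigma^2=\frac P{x_\theta}-\beta_0\left(|J|P-\delta c_{|J|}\right),$$

where $c_{|J|}\in(c_-,c_+)$ is chosen to make $\sigma^2$ rational. This noise power is positive, and the share of the monitor is at most $3\beta_0x_\theta\le\eta$.

Problem (9) of the monitor is feasible if and only if $x_\theta\omega\le P$, that is,

$$\sum_{j\in J}z_j\ge c_{|J|}.\tag{32}$$

When (32) holds, the monitor has a best response by compactness, and its choice affects no other user.

Add one monitor for the two literals of each variable, and one for the literals of each clause. The network has an NE if and only if the pairs have equilibria that satisfy (32) for all monitors. The variable monitors admit exactly the states $(0,\bar z)$ and $(\bar z,0)$. Declare a literal true when its user has $z=\bar z$. A clause monitor then satisfies (32) exactly when the clause contains a true literal. Hence an NE exists if and only if the formula is satisfiable.
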